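# A Short Proof of the Error Bound for Label Propagation with Prior Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation predicts missing labels by smoothing known ones over a graph, possibly with the help of a prior. Pukdee, Sam, Balcan and Ravikumar (2023) bound its average error at each distance from the labeled set, using seven lemmas and two corollaries. We prove the bound with one weighted sum of the optimality conditions, whose weights are read off from the bound itself. We also correct its explicit form. When the prior has positive weight, the printed inequality can fail, already on three vertices. Our version has an additional factor, which is asymptotically attained and equals 1 whenever the original derivation is valid.

## 1 Introduction

Labels are often expensive, while unlabeled examples and rough guesses at their labels are cheap. The label propagation algorithm (LPA) can use both. It looks for predictions that agree with the known labels, vary slowly along a similarity graph, and stay near the guesses. A basic question is how far these predictions can be from the truth.

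Pukdee et al. (2023), henceforth PSBR, answer this question one distance at a time. Under a uniformity assumption, their main theorem bounds the average error $k$ hops from the labeled set by $O(d_1+\dots+d_k)$. The numbers $d_i$ are explicit functions of the graph, the smoothness of the true labels and the error of the prior. The proof relates the errors in consecutive neighborhoods and then solves two recurrences, one running inward and one outward.

In this paper, we observe that neither recurrence has to be solved. The bound is a linear combination of local noise terms, and the optimality condition at a vertex bounds the noise there from below. Adding these inequalities, with the coefficients that the bound prescribes, proves the theorem. The complete argument is in Appendix A and uses no outside result.

One part of the published statement cannot be proved, because it is false. The explicit inequality in Theorem 3 of PSBR needs an additional factor when a prior is used. As a result, the constant in their $O(\cdot)$ must depend on the depth of the graph. We prove the $O(\cdot)$ bound with the original $d_i$ and an explicit constant, and we give examples showing that the correction is necessary.

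### 1.1 Related Work

**Label propagation.** The algorithm originates with Zhu and Ghahramani (2002) and Zhu et al. (2003). Guarantees for it and its variants include spectral bounds (Belkin et al., 2004) and consistency on random geometric graphs (Calder et al., 2020; Klees et al., 2026). The closest work is PSBR, and we know of no other proof of their bound. The form of the bound and the In-error and Out-error are theirs. So is our first step, a pointwise inequality (their Lemma 2), which we rederive.

**Duality and discrete potential theory.** Our tools are classical. The pointwise inequality is a form of Kato's inequality on graphs (see Dodziuk and Mathai, 2003). Weighting local residuals by the solution of an adjoint equation is standard in numerical analysis (Becker and Rannacher, 2001), and here it amounts to weak linear programming duality. Collapsing layers of a network to single nodes goes back to Nash-Williams (1959).

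## 2 Preliminaries

Let $G$ be a finite graph with symmetric weights $w_{uv}\ge 0$, whose edges are the pairs of positive weight. Each vertex has a true label $y_u\in\{0,1\}$ and a prior prediction $h_u\in[0,1]$. The labels are observed on a nonempty set $L$. For $\mu\ge0$, let $f$ be any minimizer of

$$
\sum_{\{u,v\}} w_{uv}(f_u-f_v)^2+\mu\sum_u (f_u-h_u)^2
\qquad\text{subject to } f=y \text{ on } L. \tag{1}
$$

Differentiating in $f_u$ gives

$$
\sum_v w_{uv}(f_u-f_v)+\mu(f_u-h_u)=0\qquad (u\notin L). \tag{2}
$$

This is the equation that PSBR analyze. Their displayed objective counts each edge twice, and Appendix B.3 covers that convention. Empty products equal 1 throughout.

## 3 Label Propagation with a Prior

### 3.1 Error Bound from One Weighted Sum

Let $\mathcal N_k$ be the set of vertices exactly $k$ hops from $L$, so that $\mathcal N_0=L$. Let $\mathcal N_l$ be the last nonempty such set. Write $n_k=|\mathcal N_k|$, and let $e_u=|f_u-y_u|$ be the error at $u$. In the following definitions, $1\le k\le l$.

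**Definition 1.** (Flow and noise) Let

$$
C_k=\sum_{u\in\mathcal N_k,\ v\in\mathcal N_{k-1}}w_{uv},\qquad
r_u=\sum_v w_{uv}|y_u-y_v|+\mu|h_u-y_u|,\qquad
R_k=\sum_{u\in\mathcal N_k}r_u .
$$

In the notation of PSBR, $C_k=C_{\rm in}(k)=C_{\rm out}(k-1)$ and $R_k=s_k+\mu|\mathcal N_k|\alpha_k$.

**Definition 2.** (Terms of the bound) With $C_{l+1}=0$, let

$$
c_k=\frac{R_k}{C_k+\mu n_k},\qquad
\gamma_k=\frac{C_{k+1}}{C_k+\mu n_k},\qquad
d_k=\sum_{i=k}^{l}c_i\prod_{j=k}^{i-1}\gamma_j .
$$

**Definition 3.** (Average error, In-error and Out-error) Let $E_k=\frac1{n_k}\sum_{u\in\mathcal N_k}e_u$, and

$$
E_{\rm in}(k)=\frac1{C_k}\sum_{u\in\mathcal N_k,\ v\in\mathcal N_{k-1}}w_{uv}e_u,\qquad
E_{\rm out}(k-1)=\frac1{C_k}\sum_{u\in\mathcal N_k,\ v\in\mathcal N_{k-1}}w_{uv}e_v .
$$

The increase in error across hop $k$ is $\Delta_k=E_{\rm in}(k)-E_{\rm out}(k-1)$. Set $a_k=E_{\rm in}(k)/E_k$ and, for $k<l$, set $\delta_k=E_{\rm out}(k)/E_{\rm in}(k)$.

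Note that $E_{\rm out}(0)=0$. Every vertex of $\mathcal N_k$ has a neighbor in $\mathcal N_{k-1}$, so $E_k>0$ implies $E_{\rm in}(k)>0$. If $E_k=0$, we take $a_k=\delta_k=1$. In all cases $a_k>0$, $E_{\rm in}(k)=a_kE_k$ and $E_{\rm out}(k)=\delta_kE_{\rm in}(k)$. PSBR write $\delta_k$ as $b_k/a_k$, where $b_k$ is the ratio of Out-error to average error.

**Assumption 1.** (Uniformity of error) There is a constant $A\ge1$ such that $1/A\le a_k\le A$ and $\delta_k\le A$ for all $k$.

PSBR describe their assumption as comparability of these errors, but display only the upper bounds. The lower bound on $a_k$ is used in their last step, and the theorem is false without it (Appendix B.2).

**Theorem 1.** (Short version of Theorem 2) *Under Assumption 1, for $1\le k\le l$,*

$$
E_k\le O\Big(\sum_{i=1}^k d_i\Big).
$$

*The implied constant is at most $A^{k+l}$, and at most $A^k$ if $\mu=0$.*

*Proof idea.* Equation 2 gives $r_u\ge\mu e_u+\sum_v w_{uv}(e_u-e_v)$. Weight this by the coefficient of $r_u$ in the desired bound and sum over $u$. The left side becomes the bound, and the right side is at least a sum that telescopes to $E_{\rm in}(k)$. Appendix A gives the full proof.

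The weights have a physical meaning. When $\mu=0$ and every $\delta_j=1$, the weight on $\mathcal N_i$ is $\sum_{j\le\min(i,k)}1/C_j$. This is the voltage at $\mathcal N_i$ when each neighborhood is shorted to a point, $L$ is grounded, and a unit current enters at $\mathcal N_k$.

### 3.2 Comparison with the Prior Proof

Theorem 3 of PSBR asserts the explicit inequality

$$
E_k\le\frac1{a_k}\sum_{i=1}^k d_i\prod_{j=i}^{k-1}\delta_j. \tag{3}
$$

Both proofs start from the same pointwise inequality. PSBR then introduce a third kind of error and derive a three-term inequality for each neighborhood, treating the last one separately (Lemmas 3–5). They normalize these inequalities (Corollaries 1–2) and unroll two recurrences by induction (Lemmas 6–7). Those steps implicitly compute a multiplier for each vertex. We write the multipliers down and check a one-line identity. No Between-error, case distinction or induction remains.

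The conclusions differ in one respect. The passage from their Lemma 4 to their Corollary 1 replaces $\mu n_jE_j$ by $\mu n_j\Delta_j$ on the smaller side of an inequality. This replacement requires

$$
\mu\Delta_j\le\mu E_j\qquad(1\le j\le l), \tag{4}
$$

which holds if $\mu=0$ or if every $a_j\le1$, but does not hold in general.

For example, join a labeled vertex to two leaves by edges of weights 3 and 1. Let all true labels be 0, let the prior on the leaves be 1 and 0 respectively, and take $\mu=18$. The predictions on the leaves are $6/7$ and $0$, so $E_1=3/7$. However, $a_1=3/2$ and $d_1=9/20$, so Equation 3 would give $E_1\le3/10$.

Our Theorem 2 is Equation 3 with an additional factor $K\le\prod_j\max(1,a_j)$. Whenever Equation 4 holds, $K=1$ and we obtain Equation 3 exactly. Appendix B.1 gives graphs on which $K$ is asymptotically attained.

## 4 Discussion

The error bound of PSBR follows from the triangle inequality and one summation by parts. The proof never uses that labels are binary, so it also covers vector-valued labels, with $|\cdot|$ replaced by any norm in Definitions 1–3 and in $e_u$. One limitation of the original result remains. The explicit bound holds without Assumption 1, but it involves ratios that depend on the unknown errors.

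## A Proof of the Error Bound

**Definition 4.** (Correction factor) Let $\rho_j$ be the least number $\rho\ge1$ with $\mu\Delta_j\le\rho\,\mu E_j$, and let $K=\rho_1\cdots\rho_l$.

Since $\Delta_j\le E_{\rm in}(j)=a_jE_j$, the number $\rho_j$ exists and is at most $\max(1,a_j)$. Also, $K=1$ exactly when Equation 4 holds.

**Theorem 2.** *For every minimizer $f$ of Equation 1 and every $1\le k\le l$,*

$$
E_k\le\frac{K}{a_k}\sum_{i=1}^k d_i\prod_{j=i}^{k-1}\delta_j .
$$

*Proof.* For $u\notin L$, Equation 2 can be written as

$$
\Big(\mu+\sum_v w_{uv}\Big)(f_u-y_u)=\sum_v w_{uv}\big[(f_v-y_v)+(y_v-y_u)\big]+\mu(h_u-y_u).
$$

The triangle inequality therefore gives

$$
r_u\ge\mu e_u+\sum_v w_{uv}(e_u-e_v). \tag{5}
$$

Put $\lambda_i=\delta_i\cdots\delta_{k-1}$ for $1\le i\le k$, and $\lambda_i=0$ for $i>k$. Let $D_i=C_i+\mu n_i/\rho_i$. Define nonnegative weights by $\phi_0=0$ and

$$
\phi_i=\sum_{j=1}^{i}\lambda_j\,\frac{C_{j+1}\cdots C_i}{D_j\cdots D_i},
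\qquad\text{so that}\qquad D_i\phi_i-C_i\phi_{i-1}=\lambda_i. \tag{6}
$$

By Definition 2, $\phi_i$ is the coefficient of $R_i$ in $\sum_j\lambda_jd_j$ after each denominator $C_t+\mu n_t$ is replaced by $D_t$. Since $C_t+\mu n_t\le\rho_tD_t$, this replacement multiplies each term by at most $K$.

Multiply Equation 5 by $\phi_i$ for $u\in\mathcal N_i$, and sum over all such $u$ and all $1\le i\le l$. An edge inside a neighborhood contributes zero. An edge from $u\in\mathcal N_i$ to $v\in\mathcal N_{i-1}$ contributes $(\phi_i-\phi_{i-1})w_{uv}(e_u-e_v)$, and no edge skips a neighborhood. Using $\mu n_iE_i\ge(D_i-C_i)\Delta_i$ from Definition 4, we get

$$
\begin{aligned}
K\sum_{j=1}^k\lambda_jd_j\ \ge\ \sum_{i=1}^l\phi_iR_i
&\ \ge\ \sum_{i=1}^l\Big[\phi_i\,\mu n_iE_i+(\phi_i-\phi_{i-1})C_i\Delta_i\Big]\\
&\ \ge\ \sum_{i=1}^l(D_i\phi_i-C_i\phi_{i-1})\Delta_i
\ =\ \sum_{i=1}^k\lambda_i\Delta_i\ =\ E_{\rm in}(k).
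\end{aligned}
$$

The last sum telescopes because $E_{\rm out}(0)=0$ and $\lambda_iE_{\rm out}(i-1)=\lambda_{i-1}E_{\rm in}(i-1)$ for $2\le i\le k$. Finally, $E_{\rm in}(k)=a_kE_k$. ∎

Theorem 1 follows at once. Assumption 1 gives $1/a_k\le A$, $\lambda_i\le A^{k-1}$ and $K\le A^l$, while $K=1$ if $\mu=0$.

## B Necessity of the Corrections

Nothing in this appendix is used in the proof above.

### B.1 The factor $K$ and the dependence on depth

Take $L=\{o\}$ and two paths $o,u_1,\dots,u_l$ and $o,v_1,\dots,v_l$ that meet only at $o$. Give the edges of the first path weight 3 and those of the second weight 1. Let $y\equiv0$, let $h$ be 1 at $u_l$ and 0 elsewhere, and let $\mu>0$. Then $C_j=4$, $n_j=2$, $R_l=\mu$, and $R_j=0$ for $j<l$. Hence

$$
d_1=\frac{\mu}{4+2\mu}\Big(\frac{4}{4+2\mu}\Big)^{l-1}.
$$

The minimizer is unique by strict convexity. Replacing $f$ by $|f|$ does not increase the objective, and neither does setting it to zero on the second path. So $f\ge0$, and $f$ vanishes on the second path. Equation 2 now gives $(3+\mu)f_{u_l}\ge\mu$ and $(6+\mu)f_{u_j}\ge3f_{u_{j+1}}$ for $j<l$.

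In particular, every $f_{u_j}$ is positive. We have $E_j=\frac12f_{u_j}$ and $E_{\rm in}(j)=\frac34f_{u_j}$, and $E_{\rm out}(j)=\frac34f_{u_j}$ for $j<l$. Thus $a_j=3/2$ and $\delta_j=1$, and Assumption 1 holds with $A=3/2$. Combining these estimates with Theorem 2,

$$
\frac{3(2+\mu)}{2(3+\mu)}\left(\frac{3(2+\mu)}{2(6+\mu)}\right)^{l-1}
\ \le\ \frac{a_1E_1}{d_1}\ \le\ K\ \le\ \Big(\frac32\Big)^l .
$$

As $\mu\to\infty$, the left side tends to $(3/2)^l$. So the factor $K$ is asymptotically attained at every depth.

At $\mu=18$, the left side is $\frac{10}{7}\left(\frac54\right)^{l-1}$. So Equation 3 fails for every $l$. Moreover, the constant in Theorem 1 must grow exponentially in $l$, even with $k$, $A$ and $\mu$ fixed.

### B.2 The lower bound on $a_k$

Let $\mu=0$ and $0<\varepsilon<1$. Join a labeled vertex of label 0 to a leaf of label 0 with weight 1, and to a leaf of label 1 with weight $\varepsilon$. Then $f\equiv0$ and $E_1=1/2$, while

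$$
d_1=\frac{\varepsilon}{1+\varepsilon},\qquad a_1=\frac{2\varepsilon}{1+\varepsilon}\le1 .
$$

Letting $\varepsilon\to0$ shows that upper bounds on the ratios alone do not imply $E_1=O(d_1)$.

### B.3 Counting each edge twice

Read literally, the objective displayed by PSBR is Equation 1 with $\mu/2$ in place of $\mu$, and Theorem 2 applies with that substitution. Halving $\mu$ at most doubles each $c_j$ and each $\gamma_j$. So Theorem 1 also holds for this objective with the original $d_i$, at the cost of a further factor $2^l$.

This reading does not rescue Equation 3. In Appendix B.1, computing $f$ with parameter 9 and $d_1$ with parameter 18 gives $a_1E_1/d_1\ge\frac54\cdot2^{l-1}>1$.
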